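# Branches of greedy leaf removal: perfect matchings of cores and edge-disjoint Hamilton cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cavity equations of greedy leaf removal (GLR) can have several branches of solutions, of which the procedure reaches only one. We show that the other branches decide the existence of exact spanning structures. We work with random graphs with given degrees, whose degree distribution converges together with its second moment.

Suppose first that the GLR branch is linearly stable and leaves a core. If an explicit function is larger on this branch than on all others, then with high probability each component of the core has a matching that misses at most one vertex. If another branch has a larger value, a positive fraction of the core stays unmatched.

Next let $r\ge2$ and let the minimum degree be at least $r+1$. The analogous condition for vertex capacity $r$ gives $\lfloor r/2\rfloor$ edge-disjoint Hamilton cycles. For odd $r$ and an even number of vertices it gives a further disjoint perfect matching. No weaker condition on the limiting degree distribution suffices. The proof also settles a conjecture of Johansson.

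## 1. Introduction

Two kinds of question meet on sparse random graphs. A percolation problem asks what remains after a local rule has deleted all it can. A spanning problem asks whether all vertices can be covered by a structure such as a matching or a cycle. Mean-field theory suits the first kind, since it computes fractions of vertices. The second kind is more delicate, since one uncovered vertex changes the answer.

The greedy leaf removal (GLR) procedure [2] links the two. It removes leaves together with their neighbors, the roots, and stops at a core [3–5]. Zhao and Zhou [1] computed the fraction of roots for general degree distributions. They estimated the maximum matching (MM) as the number of roots plus half the core, under the assumption that the core is perfectly matched. They closed by asking for the meaning of the unstable solutions of their equations.

For Erdős–Rényi graphs, the perfect matching of cores is a theorem of Frieze and Pittel [6]. Bohman and Frieze [7] found almost perfect matchings under a log-concavity condition on the degrees. Bordenave, Lelarge and Salez [8] determined the MM of a general ensemble on $N$ vertices up to $o(N)$, and showed that the GLR branch can give the wrong value. Salez [9] extended their formula to vertex capacity $r$. These limit formulas do not say when a spanning structure exists exactly.

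Hamilton cycles and their packings are understood in random regular graphs [10, 11]. Packings are also known in uniform graphs with a minimum degree condition and in $k$-cores [12–14]. For general degrees, Cooper, Frieze and Krivelevich [15] gave sufficient conditions for one cycle, and Frieze [17] asked for a criterion. Johansson [16] obtained one cycle under a balance condition, for minimum degree at least 4 and unbounded light-tailed degrees. He conjectured that balance gives a whole packing already at minimum degree $r+1$.

Our contributions, for degree distributions of finite variance, are these.

1. We determine when the core is perfectly matched, apart from ties between branches and marginal stability (Theorem 1).
2. For every $r\ge2$, we characterize the distributions on degrees at least $r+1$ that force a packing of total degree $r$ (Theorem 2).
3. We prove Johansson's conjecture (Theorem 3 and Corollary 12).

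Some ingredients have precedents. A criterion of similar shape governs the full rank of sparse matrices [18]. The use of balance together with local sparsity, and of a reserve of random edges, appears in [16]. Closing path systems by a second moment over permutations goes back to [19].

Section 2 describes the model. Section 3 states and proves the theorems, with technical lemmas left to three appendices. Section 4 applies them to specific ensembles, and Section 5 concludes.

## 2. Model

Let $G=\{V,E\}$ have $N$ vertices, with degrees $d_v$ and $L=\sum_v d_v$ half-edges. For vertex sets $A$ and $B$:

- $d(A)$ is the degree sum of $A$;
- $e(A)$ is the number of edges inside $A$;
- $e(A,B)$ is the number of half-edges at $A$ whose partner is at $B$.

A GLR step deletes a leaf and its neighbor, the root. When no leaf is left, the non-isolated vertices form the *core*, which does not depend on the order of the steps [3]. Each step lowers the MM size by exactly one [2].

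An *$r$-factor* is an $r$-regular spanning subgraph. An *$r$-packing* consists of $\lfloor r/2\rfloor$ Hamilton cycles and, for odd $r$, a perfect matching, all edge-disjoint.

Degree sequences *converge to $P$* if the fraction of vertices of degree $k$ tends to $P(k)$ for every $k$, and
$$N^{-1}\sum_v d_v^2\to\sum_k k^2P(k)<\infty .$$
We put $c=\sum_k kP(k)>0$ and $Q(k)=kP(k)/c$. The graph $G$ is uniform among simple graphs with such a degree sequence. "With high probability" (w.h.p.) refers to $N\to\infty$, and $C$ denotes a constant that may change from line to line.

We also use the *pairing model*, in which the half-edges are paired uniformly. It is simple with probability bounded away from zero [20], and is then distributed as $G$. Both models converge locally in probability to the unimodular Galton–Watson tree with degree distribution $P$ [21].

In the pairing model, $m$ specified disjoint pairs occur with probability
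$$\prod_{i=1}^m(L-2i+1)^{-1}\le\min\{(3/L)^m,\ (L-2m)^{-m}\}.\tag{1}$$
So the expected number of $m$-cycles is at most $C^m$. In particular, w.h.p. every family of disjoint cycles has $o(N)$ members.

The squared degrees are uniformly integrable. By Cauchy–Schwarz there is a bounded nondecreasing function $\omega$, with $\omega(t)\to0$ as $t\to0$, such that
$$d(A)^2\le|A|\,N\,\omega(|A|/N).\tag{2}$$
Iterating (2), the number of edges within a fixed distance of $\mu N$ vertices is an arbitrarily small multiple of $N$ when $\mu$ is small.

## 3. Theory

### 3.1 Branches

Fix $r\ge1$. For $x,y\in[0,1]$ define
$$f(x)=\sum_kQ(k)\Pr[\mathrm{Bin}(k-1,x)\le r-1],\qquad h_k(x)=\mathbb E\,(r-\mathrm{Bin}(k,x))_+,$$
$$\Phi_k(x,y)=h_k(x)+h_k(y)+kxy-r,\qquad \Phi=\sum_kP(k)\Phi_k,\qquad \phi(x)=\Phi(x,f(x)).$$
A *branch* is a solution of $y=f(x)$, $x=f(y)$. We identify $(x,y)$ with $(y,x)$, since $\Phi$ is symmetric.

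For $r=1$ and $(x,y)=(\alpha,1-\beta)$, these are the GLR equations of [1]. The estimate $w+n/2$ of that paper, with $w$ and $n$ the fractions of roots and core vertices, equals $(1-\phi(\alpha))/2$.

Differentiation gives
$$\partial_x\Phi=c\,(y-f(x)),\qquad \phi'(x)=c f'(x)\,\bigl(x-f(f(x))\bigr).\tag{3}$$
Hence $\Phi$ is convex in $x$, and
$$\phi(x)=\psi(f(x)),\qquad\text{where }\psi(y)=\min_x\Phi(x,y).$$
If some degree above $r$ has positive probability, then $f'<0$ on $(0,1)$ and every interior maximum of $\phi$ is a branch. The conditions below therefore need checking only at branches. If all degrees exceed $r$, then $f$ is a decreasing bijection of $[0,1]$ and $\phi(0)=\phi(1)=0$.

Let $\mathrm{def}_r(G)$ be the minimum of $rN-2|F|$ over subgraphs $F$ of maximum degree at most $r$. We use the following theorem of Salez [9, Theorem 1]. If graphs with $O(N)$ edges converge locally to the unimodular Galton–Watson tree with degree distribution $P$, then
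$$\mathrm{def}_r(G)/N\to\max_{[0,1]}\phi .\tag{4}$$
His formula takes this form because $\sum_kP(k)h_k(x)=r\sum_kP(k)\Pr[\mathrm{Bin}(k,x)\le r]-cxf(x)$.

**Theorem 1.** *Let the degrees converge to $P$, and let $r=1$. Let $x_*$ be the smallest solution of $f(f(x))=x$, and put $y_*=f(x_*)$. Assume that $x_*<y_*$ and $\lambda=f'(x_*)f'(y_*)<1$.*

*(a) Suppose $\phi(x)<\phi(x_*)$ for all $x\in(x_*,y_*)$. Then w.h.p. the core consists of one giant component and of cycles whose total size is bounded in probability. Each component has a matching that misses at most one vertex. Thus w.h.p.*
$$\text{MM size}=\#\text{roots}+\tfrac12\bigl(\#\text{core vertices}-\#\text{core components of odd size}\bigr).$$

*(b) In all cases, the number of core vertices missed by a maximum matching of the core, divided by $N$, tends in probability to $\max_{[x_*,y_*]}\phi-\phi(x_*)$.*

**Theorem 2.** *Let $r\ge2$ and let $P$ be supported on $k\ge r+1$. Consider degree sequences that converge to $P$, have minimum degree at least $r+1$, and have $rN$ even.*

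*(a) If $\phi<0$ on $(0,1)$, then for every such sequence $G$ has an $r$-packing w.h.p.*

*(b) Otherwise there is such a sequence for which w.h.p. $G$ has no $r$-factor. If $\phi$ is positive somewhere, this holds for every such sequence.*

### 3.2 From branches to balance

For $S,T\subseteq V$ put
$$\Lambda_r(S,T)=r|S|-r|T|+e(T,S^c),\qquad \partial(S,T)=e(S,T^c)+e(T,S^c).$$
A subgraph of maximum degree $r$ has degree sum at most $r|S|+e(T,S^c)$ on $T$. Therefore
$$\mathrm{def}_r(G)\ge-\Lambda_r(S,T).\tag{5}$$

The quantity $\partial(S,T)$ is the edge boundary of $(S\times\{0\})\cup(T\times\{1\})$ in the bipartite double cover. Give a vertex $v$ the *type* $(1_S(v),1_T(v))$. An edge contributes nothing to $\partial$ exactly when its ends have *mirror* types, $(a,b)$ and $(b,a)$. Also $\partial(A,A)=2e(A,A^c)$.

We call the ensemble *$r$-balanced* if for every $\delta>0$ there is $\eta>0$ such that w.h.p.
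$$\Lambda_r(S,T)\ge\eta N\quad\text{for all disjoint }S,T\text{ with }|S|+|T|\ge\delta N.$$

**Theorem 3.** *Let $r\ge2$. Suppose that the degrees converge, that all are at least $r+1$, and that $rN$ is even. If the ensemble is $r$-balanced, then $G$ has an $r$-packing w.h.p.*

The next three statements hold in the pairing model, and hence for $G$. The two lemmas are proved in Appendix A.

**Lemma 4.** *For every $\xi>0$ there is $\delta>0$ such that w.h.p. $e(A)\le(1+\xi)|A|$ whenever $|A|\le\delta N$.*

**Lemma 5.** *Suppose that all degrees are at least 2 and $P(2)<1$. For every $\delta>0$ there is $\eta>0$ such that w.h.p. $\partial(S,T)\ge\eta N$ whenever $\delta N\le|S|+|T|\le(2-\delta)N$.*

**Proposition 6.** *Let $r\ge1$. If all degrees are at least $r+1$ and $\phi<0$ on $(0,1)$, then the ensemble is $r$-balanced.*

*Proof.* Form $G^\epsilon$ by keeping each vertex $v$ independently with probability $(1-\epsilon)^{d_v}$. We first show that this creates a deficiency of only $o(\epsilon)N$.

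Put $\pi=\sum_kQ(k)(1-\epsilon)^k=1-O(\epsilon)$. The local limit of $G^\epsilon$ is again a unimodular Galton–Watson tree. Its degree is $\mathrm{Bin}(k,\pi)$, with $k$ drawn proportionally to $P(k)(1-\epsilon)^k$. Apply (4) and rescale both variables by $\pi$. The limit of $\mathrm{def}_r(G^\epsilon)/N$ is then at most
$$\max_{0\le y\le\pi}\ \min_{0\le x\le\pi}\Bigl\{\sum_kP(k)(1-\epsilon)^k\,[h_k(x)+h_k(y)-r]+cxy\Bigr\}.$$

Take $x=\pi f^{-1}(y)$. Since $f'$ is bounded, (3) gives $\Phi(x,y)\le\psi(y)+O(\epsilon^2)$. The expression in braces is therefore at most
$$\psi(y)+O(\epsilon^2)+\epsilon\sum_kkP(k)\,|h_k(x)+h_k(y)-r|.$$
The last sum is continuous and vanishes at $(1,0)$ and $(0,1)$. Moreover $\psi\le0$, and $\psi$ is bounded away from zero on compact subsets of $(0,1)$. So the maximum over $y$ is at most $o(\epsilon)$.

Now fix $G$ and a pair $S,T$, and restrict the pair to $G^\epsilon$. A vertex $v$ is deleted with probability $\epsilon d_v+O(\epsilon^2d_v^2)$. An edge is deleted with probability at least $(r+1)\epsilon-O(\epsilon^2)$. Using
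$$d(S)-d(T)=e(S,T^c)-e(T,S^c),\tag{6}$$
we see that the mean of $\Lambda_r$ in $G^\epsilon$ is at most
$$\Lambda_r(S,T)-\epsilon\,[\,r\,e(S,T^c)+e(T,S^c)\,]+O(\epsilon^2N).$$
By (5), simultaneously for all pairs,
$$\Lambda_r(S,T)\ge\epsilon\,\partial(S,T)-\mathbb E[\mathrm{def}_r(G^\epsilon)\mid G]-O(\epsilon^2N).$$

The ratio $\mathrm{def}_r(G^\epsilon)/N$ is bounded, so its conditional mean has the same limit in probability. Lemma 5 applies, because $P(2)=1$ would force $r=1$ and $\phi\equiv0$. A small fixed $\epsilon$ now proves the claim. ∎

*Proof of Theorem 2, given Theorem 3.* Part (a) follows from Proposition 6. The last sentence of (b) follows from (4).

Suppose that $\phi(x_0)\ge0$ with $0<x_0<1$. Put $y=f(x_0)$ and fix an integer $k>2r/(x_0y)$.

- For $x\ge x_0/2$ we have $\Phi(x,y)\ge0$ and $\Phi_k(x,y)>0$.
- For $x\le x_0/2$ we have $\Phi(x,y)\ge\Phi(x_0/2,y)>0$ and $\Phi_k(x,y)\ge-r$.

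Hence the mixture $(1-\epsilon)P+\epsilon\delta_k$ has $\psi(y)>0$ for all small $\epsilon>0$. By (4), its graphs have no $r$-factor w.h.p. Letting $\epsilon\to0$ slowly with $N$ gives the required sequence. ∎

### 3.3 MM

An *obstruction* is a triple of disjoint vertex sets $S,T,U$ with the following properties.

- The set $T\cup U$ is a union of components of $G-S$. Those in $T$ are single vertices without loops, and those in $U$ contain cycles.
- Every vertex of $S$ has at least two edges to $T\cup U$, and $|S|\le|T|+|U|$.
- More than $|S|+|T|+|U|$ edges meet $T\cup U$.

**Lemma 7.** *In the pairing model, suppose that all degrees are at least 2 and $Q(2)\sum_k(k-1)Q(k)<1$. For some $\delta>0$, w.h.p. there is no obstruction on at most $\delta N$ vertices.*

The proof is in Appendix A.

*Proof of Theorem 1.* We work in the pairing model. Appendix B shows that the core, given its degrees, is again a pairing model. It has $(n+o(1))N$ vertices with $n>0$. Its degrees converge in probability to a distribution $\hat P$ that satisfies
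$$n\hat\phi(t)=\phi\bigl(x_*+(y_*-x_*)t\bigr)-\phi(x_*),\qquad \hat Q(2)\sum_k(k-1)\hat Q(k)=\lambda.\tag{7}$$
By passing to almost surely convergent subsequences, we may treat these degrees as given. Part (b) now follows from (4).

For (a), Proposition 6 and Lemmas 5 and 7 apply to the core. By Lemma 5, one component contains all but $o(N)$ of its vertices. Any other component is a cycle, since otherwise it is an obstruction with $S=T=\emptyset$. The expected number of vertices in cycle components is at most $\sum_m(\hat Q(2)+o(1))^m=O(1)$.

Suppose that every matching of the giant component misses at least two vertices. The Gallai–Edmonds theorem [22] gives a set $S$ whose deletion splits off at least $|S|+2$ factor-critical components. Each of them has an edge to $S$, and is a single vertex or contains a cycle.

Only $o(N)$ of these components contain cycles. So the remaining ones form a set $T$ with $\Lambda_1(S,T)=|S|-|T|\le o(N)$. Balance gives $|S|=o(N)$. By (2) and Lemma 5, all components but one of the core minus $S$ then have total size $o(N)$.

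Thus at least $|S|+1$ of the factor-critical components are small. Among these, take a minimal family with more members than neighbors in $S$. By minimality, each of these neighbors is adjacent to at least two members.

Each member meets more edges than it has vertices. Indeed, it is a vertex of degree at least 2, or it has a cycle and an edge to $S$. The family and its neighbors therefore form an obstruction on $o(N)$ vertices, contrary to Lemma 7. ∎

### 3.4 Hamilton cycles

We now prove Theorem 3. We hide the pairing of a sparse random set of edges, and assign these edges to layers at random. We then find edge-disjoint factors that obey the assignment and have a hidden edge on every cycle. Finally we show that, for some assignment, the hidden pairing closes each 2-factor into one cycle.

**Prescribed edges.** Put $D=600$. By Lemma 4, fix $\delta\in(0,1/4)$ such that w.h.p.
$$e(A)\le1.01|A|\quad\text{whenever }|A|\le4\delta N.\tag{8}$$
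A set of edges is *separated* if any two of them are at distance more than $D$ in $G$. A spanning subgraph $H$ is *$(s,\eta)$-robust* if:

- its minimum degree is at least $s+1$;
- $\Lambda_s(S,T)\ge\eta N$ in $H$ for all disjoint $S,T$ with $|S|+|T|\ge\delta N$;
- every cut with at least $\delta N$ vertices on each side has at least $\eta N$ edges of $H$.

By balance and Lemma 5, $G$ is w.h.p. $(r,\eta_0)$-robust for some $\eta_0>0$. Appendix C proves the following.

**Lemma 8.** *For every $\eta>0$ there is $\mu(\eta)>0$ such that w.h.p. the following holds. Let $2\le s\le r$ with $sN$ even, and let $H\subseteq G$ be $(s,\eta)$-robust. Let $M\subseteq E(H)$ be separated, with $|M|\le\mu(\eta)N$, and suppose that $H-M$ has no cycle of length at most $D$. Then for every $R\subseteq M$ there is an $s$-factor $F$ of $H$ with $F\cap M=R$.*

Let $g=\lceil r/2\rceil$. Let $s_1>\dots>s_g=2$ consist of $r$ and the positive even numbers below $r$. A *chain* is a sequence
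$$G=F_0\supseteq F_1\supseteq\dots\supseteq F_g\supseteq F_{g+1}=\emptyset$$
in which $F_j$ is an $s_j$-factor for $1\le j\le g$. Its *layer* $a$ is $F_a\setminus F_{a+1}$. Layers $1,\dots,g$ are 2-factors, except that layer 1 is a perfect matching when $r$ is odd.

**Hidden edges.** Fix a small $\kappa>0$. We shall choose further constants in the order
$$\epsilon,\ \theta_2,\dots,\theta_g,\ K,\ \ell,\qquad\text{with }\theta_1=1\text{ and }\theta_{j+1}\le\theta_j/2.$$
Mark each edge independently with probability $\epsilon$. Give each marked edge an independent label:

| Label | Probability | Requirement on a hidden edge |
|---|---|---|
| auxiliary, $j^+$ with $1\le j<g$ | $\theta_j-\theta_{j+1}$ | it lies in $F_j$ |
| exact, $a$ with $1\le a\le g$ | $\kappa\theta_g$ | it lies in layer $a$ |
| exact, $0$ | $(1-g\kappa)\theta_g$ | it lies in layer $0$ |

A half-edge of a marked edge is *isolated* if no other marked half-edge is within distance $D$ of it in the graph of unmarked edges. A marked edge is *hidden* if both of its half-edges are isolated. Let $M$ be the set of hidden edges. Let $M_a$ be its part with label $a$, and $M^=$ its part with exact labels.

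The set $M$ is separated. By local convergence, $|M^=|/N$ tends in probability to a positive constant.

Re-pairing the vertices of $V(M)$ gives a simple graph with the same degrees and the same isolated half-edges. Consequently:

> **(U)** Given the marked graph $G-M$ and the sets $V(M_a)$, the $M_a$ are independent uniform perfect matchings of these sets.

An edge is *free* if it is at distance more than $D$ from all marked edges and lies on no cycle of length at most $D+1$. Write $\Gamma$ for the marked and labelled graph. Let $\Gamma^{e,a}$ be the result of marking a free edge $e$ with label $a$. This adds $e$ to $M_a$ and does not affect which other edges are hidden.

Let $\rho_a$ be the probability that an edge is marked with label $a$. The map $(e,\Gamma)\mapsto(e,\Gamma^{e,a})$ is injective and multiplies probabilities by $\rho_a/(1-\epsilon)$. So, for any property $\mathcal P$,
$$\mathbb E\,\#\{e\text{ free}:\mathcal P(e,\Gamma^{e,a})\}\le\rho_a^{-1}\,\mathbb E\,\#\{e\in M_a:\mathcal P(e,\Gamma)\}.\tag{9}$$
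This is a discrete form of the Mecke formula.

Call a vertex *remote* if its distance from all marked edges exceeds $D+1$. Appendix A proves the following.

**Lemma 9.** *If $\epsilon$ is small enough in terms of $\kappa$, then for every $K$ there is $\ell\ge D$ with the following property. For large $N$, with probability at least $1-\kappa$, every cycle has a remote vertex, and every cycle longer than $\ell$ has more than $K$ of them.*

Choose $\epsilon$ so that Lemma 9 applies. Using (2), take it also so small that w.h.p. $|M|\le\mu(\eta_0)N/2$ and at most $\delta N/10$ edges are not free.

**Construction of a chain.** On each cycle of length at most $\ell$, take the first edge, in a fixed order, that has a remote end. Call the resulting set $M'$. By Lemma 4, these cycles are w.h.p. at distance more than $D$ from each other. So, outside an event of probability $\kappa+o(1)$, the set $M'$ is defined, $|M'|\le\log N$, and $M\cup M'$ is separated.

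Give the pairs of vertices distinct powers of 2 as weights. For $j=1,\dots,g$, let $F_j$ be the lightest $s_j$-factor of $F_{j-1}$ that

- contains the hidden edges with labels $a$ or $a^+$, for all $a\ge j$;
- avoids $M'$ and the hidden edges with exact labels $a<j$.

The construction stops if $M'$ is undefined or no such factor exists. To continue it, we need each factor to be robust in its turn. This is the purpose of the auxiliary labels.

**Lemma 10.** *For $1\le j<g$ there is $\eta_j>0$, independent of the constants chosen after $\epsilon$ and $\theta_j$, with the following property. For large $N$, the probability that $F_j$ is defined but not $(s_{j+1},\eta_j)$-robust is at most $2\kappa$.*

*Proof.* Write $F=F_j$, $A=M_{j^+}$ and $F^-=F-A$. Note that $s_j\ge3$. A tilde denotes the bipartite double cover.

*Step 1: most vertices are close to $V(A)$.* Let $t$ be a large even number. Consider a free edge $e\in F$ at $F$-distance more than $t$ from $A$, and at $G$-distance more than $D+1$ from all cycles of length at most $\ell$.

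Marking $e$ with label $j^+$ leaves $M'$ unchanged. It also leaves $F_1,\dots,F_j$ unchanged, since it only adds a requirement that they already satisfy. So $e$ becomes an edge of $A$ at $F$-distance more than $t$ from the rest of $A$.

In any configuration, such edges of $A$ have disjoint $F$-balls of radius $t/2$. Each ball has at least $t/2$ vertices, or is a whole component and contains a cycle of length at most $t$. By (9), the expected number of edges $e$ as above is at most
$$\frac{2}{\epsilon\theta_j}\Bigl(\frac{2N}t+O(1)\Bigr).$$
If more than $\delta N/4$ vertices are farther than $t+1$ from $V(A)$ in $F$, then w.h.p. there are at least $\delta N/8$ such edges $e$. Choose $t$ large in terms of $\delta,\kappa,\epsilon,\theta_j$. By Markov's inequality, outside an event of probability $\kappa+o(1)$,

> (i) all but $\delta N/4$ vertices are within $F^-$-distance $t+1$ of $V(A)$.

*Step 2: small sets expand.* Let $X\subseteq V\times\{0,1\}$ have at most $\delta N$ vertices, and let $b$ be its edge boundary in $\tilde F^-$. Since $e(S,T)\le e(S\cup T)+e(S\cap T)$, (8) shows that $X$ spans at most $1.01|X|$ edges. Hence $b\ge0.98|X|-m$, where $m$ counts the lifts of $V(A)$ in $X$.

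These lifts have disjoint closed neighborhoods, each with at least three vertices. So $m\le|X|/3+b$, and we obtain:

> (ii) every set $X$ of at most $\delta N$ vertices has boundary at least $|X|/4$ in $\tilde F^-$.

*Step 3: there are essentially few sparse cuts.* Assume (i) and (ii), and let $\eta>0$ be small. Partition $V\times\{0,1\}$ into the largest possible number $q$ of parts, each of size at least $\delta N$, with at most $q\eta N$ edges of $\tilde F^-$ between parts. Then $q\le2/\delta$.

Suppose that $X$ has boundary at most $\eta N$ in $\tilde F^-$. By maximality, for each part $Y$ one of $Y\cap X$ and $Y\setminus X$ has size below $\delta N$. By (ii), its size is at most $4(q+1)\eta N$. So $X$ differs from a union of parts in at most $4q(q+1)\eta N$ vertices.

Let $m_Y$ count the lifts of $V(A)$ in a part $Y$. By (i), at least $\delta N/2$ vertices of $Y$ are within distance $t+1$ of a lift of $V(A)$. A connecting path stays in $Y$ or meets its boundary, so
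$$\delta N/2\le r^{t+2}(m_Y+q\eta N).$$
For small $\eta$ this gives $m_Y\ge\sigma N$, where $\sigma=\delta r^{-t-2}/4$.

*Step 4: the hidden pairing crosses these cuts.* Let $Y$ now be a nonempty proper union of parts. It assigns types to the vertices as in Section 3.2. At least $\sigma N/2$ vertices of $V(A)$ have a type other than $(0,0)$, and as many have a type other than $(1,1)$.

So either $\sigma N/8$ vertices of $V(A)$ share one of the types $(0,1)$, $(1,0)$, or each of the types $(0,0)$, $(1,1)$ occurs $\sigma N/4$ times. In both cases at least $\sigma^2N^2/200$ pairs in $V(A)$ are not mirror pairs.

A uniform matching of $V(A)$ contains at least $\sigma^2N/400$ of these pairs, except with probability $\exp(-\Omega(N))$. This follows from Azuma's inequality for pairings [23, Theorem 2.19].

For a fixed list $M'$, re-pairing $A$ does not change $F^-$, because $A$ is required in each of $F_1,\dots,F_j$. There are only $\exp(o(N))$ lists of at most $\log N$ edges, and at most $2^{2/\delta}$ unions for each. By (U), w.h.p. the bound holds for all of them that satisfy (i) and (ii).

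Take $\eta$ so small that $\sigma^2/400-4rq(q+1)\eta\ge\eta$ for all $q\le2/\delta$. Steps 3 and 4 then give $\partial(S,T)\ge\eta N$ in $F$ whenever $\delta N\le|S|+|T|\le(2-\delta)N$. Finally, $F$ is $s_j$-regular, so (6) gives, for $s=s_{j+1}$,
$$\Lambda_s(S,T)=\frac s{s_j}\,e(S,T^c)+\Bigl(1-\frac s{s_j}\Bigr)e(T,S^c)\ge\frac{\partial(S,T)}r.$$
We may take $\eta_j=\eta/r$. ∎

Choose each $\theta_{j+1}$ so small that w.h.p. at most $\mu(\eta_j)N$ edges are prescribed at stage $j+1$. Since $F_1$ avoids $M'$, it has no cycle of length at most $\ell$. Lemmas 8 and 10, applied alternately, show that the construction reaches $F_g$ with probability $1-O(\kappa)$.

**Removing bare cycles.** From now on we treat auxiliary edges as ordinary edges. A cycle of one of the layers $1,\dots,g$ is *bare* if it has no edge of $M^=$. A chain is *admissible* if it obeys the exact labels on $M^=$ and has no bare cycle of length at most $\ell$.

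Let $B(\Gamma)$ be the least number of bare cycles in an admissible chain. We have just shown that $B<\infty$ with probability $1-O(\kappa)$.

Once $M^=$ is deleted from them, the admissible chains and their bare cycles do not depend on the pairings within the exact classes $M_a$. So we can choose an optimal chain by a rule that ignores these pairings. In a 2-regular layer $a$, deleting $M_a$ leaves bare cycles, together with paths that pair up $V(M_a)$.

Call $e\in M_a$ *closing* if it joins the two ends of one such path. By (U), if $|M_a|=m\ge1$, the expected number of closing edges in $M_a$ is $m/(2m-1)\le1$.

Suppose that $e$ is a free edge on a bare cycle in layer $a$ of an optimal chain. Then $B(\Gamma^{e,a})<B(\Gamma)$. It follows that $e$ is closing in $\Gamma^{e,a}$. Otherwise the chain chosen for $\Gamma^{e,a}$ would have the same bare cycles when regarded as a chain for $\Gamma$, contradicting optimality.

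By (9), the expected number of such edges $e$ is at most $g/(\epsilon\kappa\theta_g)$, whatever the value of $\ell$. Choose $K$ so large that, with probability at least $1-\kappa$, there are at most $K/2$ such edges and at most $K/2$ edges on cycles of length at most $D+1$. Then take $\ell$ from Lemma 9.

On these events, a bare cycle would have more than $K$ remote vertices, and hence more than $K/2$ free edges. This is impossible, so
$$\Pr[B=0]\ge1-O(\kappa).\tag{10}$$

**Closing each layer into one cycle.** A uniform matching of the ends of $m$ paths joins them into one cycle with probability
$$p(m)=\prod_{i=2}^m\frac{2i-2}{2i-1}\sim\sqrt{\frac{\pi}{4m}}.$$
Put $p(0)=1$. Condition on the data $\mathcal H$ consisting of the marked graph $G-M^=$ and the set $V(M^=)$. What remains random is the uniform matching $M^=$ and its independent exact labels $\chi$.

Let $I(\chi)$ indicate that $B=0$ and that every 2-regular layer of the chosen chain is a single cycle. Let $m_a$ count the edges with label $a$. With products taken over the 2-regular layers, define
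$$Y=\mathbb E_\chi\Bigl[I(\chi)\Big/\prod_ap(m_a)\Bigr].$$
This is a function of the matching $M^=$, and $Y>0$ implies that $G$ has an $r$-packing. By (U), given the labels of the vertices in $V(M^=)$, the quotient has mean $1_{\{B=0\}}$. Thus $\mathbb E[Y\mid\mathcal H]=\Pr[B=0\mid\mathcal H]$.

For the second moment, take two independent labellings $\chi,\chi'$ of the same matching. Let $m'_a$ count the edges with $\chi'=a$, and let $m''_a$ count those with $(\chi,\chi')=(0,a)$.

Reveal both labels of every vertex. Reveal also all pairings, except within the classes $(0,a)$ that belong to 2-regular layers $a$. This determines $I(\chi)$, and the conditional probability that $I(\chi')=1$ is at most $\prod_ap(m''_a)$.

Given $\chi$, the law of the counts $m'_a,m''_a$ does not depend on the matching. Hence
$$\mathbb E[Y^2\mid\mathcal H]\le\mathbb E\Bigl[\prod_a\frac{p(m''_a)}{p(m'_a)}\Bigm|\mathcal H\Bigr]\le(1-g\kappa)^{-g/2}+o(1).$$
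For the last step, put $m=|M^=|\to\infty$. The counts $m'_a$ and $m''_a$ are exponentially concentrated around $\kappa m$ and $(1-g\kappa)\kappa m$. The product is always $O(m^{g/2})$.

Cauchy–Schwarz and (10) give $\Pr[Y>0]\ge1-O(\kappa)-o(1)$. Since $\kappa$ was arbitrary, Theorem 3 follows. ∎

## 4. Results

**Erdős–Rényi and diluted regular graphs.** Let $r=1$. For Erdős–Rényi graphs, $f(x)=\exp(-cx)$. For random $k$-regular graphs with $k\ge3$ and edges kept with probability $\rho$, we have $f(x)=(1-\rho x)^{k-1}$. A diluted pairing model is again a pairing model given its degrees, so our proof covers this case.

In both cases $(f\circ f)'$ is strictly log-concave on $(0,1)$, so it takes the value 1 at most twice. Suppose that $x_*<y_*$. By Rolle's theorem, the only solution of $f(f(x))=x$ between them is the symmetric branch $x=f(x)$, and $\lambda<1$. By (3), $\phi$ decreases from $x_*$ to this branch. So Theorem 1(a) applies, and the number of roots plus half the core differs from the MM size by an amount bounded in probability. For Erdős–Rényi graphs this agrees with [6].

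**A core that is not perfectly matched.** Mix the degrees 3 and 16 so that $f(1/4)=1/4$. This is possible because $(3/4)^{15}<1/4<(3/4)^2$. The graph is its own core, and $\lambda=0$. However, $\Phi_3(\frac14,\frac14)=\frac1{32}$ and $\Phi_{16}(\frac14,\frac14)>0$. The symmetric branch beats the GLR branch, and a positive fraction of the core is unmatched. Examples of this kind appear in [8].

**Degrees in a window.** The criterion can be checked for a whole range of degrees at once.

**Corollary 11.** *Let $r\ge2$ and let $rN$ be even. If all degrees lie between $2r-1$ and $4r-1$, then $G$ has an $r$-packing w.h.p.*

*Proof.* By passing to subsequences, assume that the degrees converge. With $Z\sim\mathrm{Bin}(k,x)$,
$$\Phi_k(x,1-x)=\mathbb E\Bigl[(r-Z)_++(r-k+Z)_++\frac{Z(k-Z)}{k-1}-r\Bigr].$$
By symmetry consider $Z\le k/2$. The second term then vanishes, since $k\ge2r-1$. For $Z\le r$ the bracket equals $-Z(Z-1)/(k-1)$. For $Z>r$ it is at most $\lfloor k^2/4\rfloor/(k-1)-r\le0$, since $k\le4r-1$.

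So $\Phi_k(x,1-x)\le0$ on $(0,1)$, strictly if $k\ge4$. This gives $\psi<0$ on $(0,1)$ unless $r=2$ and $P(3)=1$. In that case $f(x)=1-x^2\ne1-x$. By (3), $x$ does not minimize $\Phi(\cdot,1-x)$, and again $\psi<0$. ∎

For example, any degrees between 7 and 15 give two edge-disjoint Hamilton cycles. For $r=2$ the upper limit cannot be raised. Indeed, $P(3)=14/17$ and $P(8)=3/17$ give $f(\frac12)=\frac12$ and $\phi(\frac12)=15/1088>0$.

**Johansson's conjecture.** The hypotheses of [16, Conjecture 1] include the following two.

- *Light tails:* for some $a>1/2$ and all $t$, the $t$ largest degrees sum to at most $CN(t/N)^a$.
- *Strong balance:* for some $\vartheta>0$, w.h.p. $\Lambda_r(S,T)\ge\vartheta|T|$ for all disjoint $S,T$.

**Corollary 12.** *Let $r\ge2$, let $rN$ be even, and let the minimum degree be at least $r+1$. Under these two hypotheses, $G$ has an $r$-packing w.h.p.*

*Proof.* The $t$-th largest degree is at most $C(N/t)^{1-a}$, so the squared degrees are uniformly integrable. Every subsequence therefore has a further subsequence along which the degrees converge. Strong balance and the trivial bound $\Lambda_r\ge r(|S|-|T|)$ imply $r$-balance. Apply Theorem 3. ∎

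## 5. Conclusion

The branches that GLR does not reach have a combinatorial role. A branch with a larger value of $\Phi$ signals an obstruction of linear size. When all of them have smaller values, and the stability or minimum degree hypothesis holds, the mean-field prediction becomes exact. The core is then matched up to parity, and for $r\ge2$ the graph has an $r$-packing.

Several cases remain open. Theorem 1 does not give the exact MM size at a tie between branches or when $\lambda=1$. Finite variance excludes scale-free networks with degree exponent at most 3. Our proof of Theorem 3 also gives no efficient algorithm for finding the cycles.

## Appendix A: Counting estimates

All expectations in this appendix are computed in the pairing model.

### Proof of Lemma 4

Assume $\xi<1$. A minimal subgraph that violates the bound has minimum degree at least 2. It has $v$ vertices and $v+j$ edges, where $j=\lfloor\xi v\rfloor+1\le v$.

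Choose its vertices with two half-edges each, then its other $2j$ half-edges, and then the pairing. By (1) and (2), with $\omega=\omega(v/N)\le1$, the expected number is at most
$$\frac{(CN)^v}{v!}\cdot\frac{(vN\omega)^j}{(2j)!}\cdot\Bigl(\frac{12v}L\Bigr)^{v+j}\le C^v\,\frac{v^{2j}}{(2j)!}\,\omega^j\le(C\omega^\xi)^v.$$
For small $\delta$, the sum over $v\le\delta N$ tends to zero by dominated convergence. ∎

### Proof of Lemma 5

Let $q_\tau$ be the fraction of half-edges at vertices of type $\tau$. The size condition bounds $q_{00}$ and $q_{11}$ away from 1. If $\partial\le\eta N$, then $|q_{01}-q_{10}|=O(\eta)$. So we may assume $\max_\tau q_\tau\le1-\delta'$, with $\delta'>0$ independent of $\eta$.

Fix the types. Choose at most $\eta N$ exceptional pairs, and pair the other half-edges between mirror types. By Stirling's formula, the probability that $\partial\le\eta N$ is at most
$$\exp(\gamma N)\prod_\tau q_\tau^{Lq_\tau/2}=\exp(\gamma N)\prod_vq_{\tau(v)}^{d_v/2},$$
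where $\gamma\to0$ as $N\to\infty$ and then $\eta\to0$.

Sum the last product over all type assignments with the given vector $q$. The result is at most
$$\prod_v\sum_\tau q_\tau^{d_v/2}\le(1-\delta')^{\#\{v:\,d_v\ge3\}/2}.$$
This is exponentially small, and there are polynomially many vectors $q$. A small $\eta$ completes the proof. ∎

### Proof of Lemma 7

Let $S,T,U$ have sizes $s,t,u$, and put $v=s+t+u$. The edges meeting $T\cup U$ form a subgraph of minimum degree at least 2, with $v+j$ edges and $j\ge1$. By Lemma 4 we may assume $j\le\xi v$, with $\xi$ as small as we wish.

Let $a$ of these edges meet $S$, and let the other $b$ lie inside $U$. Then
$$a\ge\max(2s,2t)\ge s+t,\qquad b\ge u,\qquad a+b=v+j.$$
The degrees in the subgraph exceed 2 by $2j$ in total. So at most $2j$ vertices of $T\cup U$ have degree above 2. Since $b\ge u$, at most $2j$ edges join $U$ to $S$.

Fix $\nu>\sum_k(k-1)Q(k)\ge1$ and $q>Q(2)$ with $\nu q<1$. For a small fixed $\vartheta>0$ and large $N$,
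$$\sum_{z\in V}\binom{d_z}2\le\frac{\nu L}2,\qquad\sum_{z\in V}\binom{d_z}2\vartheta^{1_{\{d_z\ge3\}}}\le\frac{qL}2.$$
So the three sets, with two half-edges at each vertex, can be chosen in at most
$$\vartheta^{-2j}\,\nu^sq^{t+u}\,\frac{(L/2)^v}{s!\,t!\,u!}$$
ways. By (2), the other half-edges can be chosen in at most $(vN\omega)^j/(2j)!$ ways, where $\omega=\omega(v/N)$.

To pair the chosen half-edges, first decide which of those at $U$ go to $S$. The number of pairings is at most
$$\binom{4v}{2j}\,a!\,2^b\,b!\le\binom{4v}{2j}\,2^{v+j}\,s!\,t!\,u!\,(2v)^j.$$
Each occurs with probability at most $(L-4v)^{-v-j}$. Since $s\le t+u$, we have $\nu^sq^{t+u}\le(\nu q)^{v/2}$. The expected number of obstructions with these parameters is thus at most
$$(\nu q)^{v/2}\Bigl(\frac L{L-4v}\Bigr)^v\vartheta^{-2j}\binom{4v}{2j}\frac{(Cv^2\omega)^j}{(2j)!}.$$

The last factor sums over $j\ge1$ to at most $Cv^2\omega\exp(v\sqrt{C\omega})$. Choose $\xi$ and then $\delta$ small, and sum over $s,t,u,j$. The result is at most $Cv^4(\nu q)^{v/4}\omega(v/N)$. Its sum over $v\le\delta N$ tends to zero by dominated convergence. ∎

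### Proof of Lemma 9

A *whisker* of a cycle is a marked edge of the cycle, or a path of length at most $D+2$ that meets the cycle only at its first vertex and ends in a marked edge. We claim that the expected number of $m$-cycles with $j$ disjoint whiskers is at most
$$C^m\zeta^j,\tag{11}$$
where $\zeta<1$ can be made arbitrarily small by decreasing $\epsilon$.

To see this, use (1). Each position on the cycle contributes a factor at most $3\sum_vd_v^2/L\le C$. There are at most $2^m$ choices for the positions at which whiskers start.

If such a position holds a vertex of degree above $\Delta$, ignore its whisker. Its factor is then $3\sum_{d_v>\Delta}d_v^2/L$, which is small for large $\Delta$. Otherwise the whisker contributes a further factor at most $\Delta C^{D+2}\epsilon$. Choosing $\Delta$ and then $\epsilon$ proves (11).

Now suppose that a cycle $O$ of the simple graph $G$ violates the lemma. Let $G'$ be the graph induced by $O$ and all non-remote vertices. For the first assertion of the lemma, put $K=0$ and leave $G'$ as it is.

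For the second assertion we may assume the first, and also that cycles of length at most $\ell$ are disjoint. Then $G'$ has at most $K$ such cycles. Delete from each an edge not on $O$.

In either case, each vertex of $G'$ is within $G'$-distance $D+1$ of a marked edge of $G'$, or of one of at most $3K$ exceptional vertices. These are the remote vertices of $O$ and the ends of the deleted edges.

Take a shortest cycle $O'$ of $G'$, of length $m$. In the second case $m>\ell$. Distances along $O'$ equal distances in $G'$. So $O'$ has at least $m/(10D)$ vertices at mutual distance at least $5D$.

All but $3K$ of these vertices are within distance $D+1$ of a marked edge. That edge, with a shortest path from it to $O'$, is a whisker lying within distance $2D+3$ of the vertex. These whiskers are therefore disjoint.

By (11), the probability of this event is at most
$$C\zeta^{-3K}\sum_m\bigl(C\zeta^{1/(10D)}\bigr)^m.$$
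For $K=0$ this is small once $\zeta$ is small. For general $K$ the sum runs over $m>\ell$, and it is small once $\ell$ is large. ∎

## Appendix B: The core

We derive the facts used in the proof of Theorem 1. The formula for $n$ is that of [1, 4]; see also [5].

In the pairing model, GLR reveals only the pairs that it deletes. So at every stage the remaining graph is a uniform pairing of the remaining half-edges.

**The core of the tree.** Run GLR in rounds on the limiting tree, each round deleting all leaves and their neighbors. Define messages on directed edges, all undecided at first, by iterating two monotone rules.

- The message $u\to v$ becomes *leaf* when all other messages into $u$ are *root*.
- It becomes *root* when some other message into $u$ is *leaf*.

A vertex deleted in a round sends root messages to its surviving neighbors. In both rules, an incoming root message has the same effect as an absent edge. So a round does not change the final messages on surviving edges.

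Consider a vertex that finally receives no leaf message and at least two undecided ones. It is neither a leaf nor adjacent to one, so it survives every round.

Conversely, consider the limiting graph, which has no leaves. No message on its edges can be the first to be decided. Its source receives another undecided message, and only root messages come from deleted neighbors. So the core degree of a vertex is its number of undecided incoming messages, provided that this is at least 2 and no leaf message arrives.

The incoming messages are independent. They are leaf, root or undecided with probabilities $\alpha=x_*$, $\beta=1-y_*$ and $\gamma=y_*-x_*$. Thus the core fraction $n$ and its degree distribution $\hat P$ are given by
$$n\hat P(j)=\sum_kP(k)\binom kj\beta^{k-j}\gamma^j,\qquad j\ge2.$$
It follows that
$$n\hat c=c\gamma^2,\qquad \hat f(t)=\frac{f(x_*+\gamma t)-x_*}{\gamma}.$$
By (3), $n\hat\phi'(t)=\gamma\phi'(x_*+\gamma t)$. Also $\hat\phi(0)=0$ and $\hat f'(0)\hat f'(1)=\lambda$. These identities give (7).

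**The finite graph.** Perform a number of rounds that tends to infinity slowly. By local convergence and uniform integrability, $(n+o(1))N$ non-isolated vertices remain, and their degrees converge to $\hat P$. In particular there are $o(N)$ leaves.

Continue one step at a time, for at most $\mu N$ steps. By (2), the number of half-edges deleted is a small multiple of $N$ when $\mu$ is small.

In each step, the expected number of other half-edges at the root is at most $\sum_k(k-1)\hat Q(k)$, up to a small error. Reveal their partners one by one. Each creates a new leaf only if it hits a vertex of current degree 2. This has probability at most $\hat Q(2)$, up to a small error.

For small $\mu$, a step thus removes one leaf and creates at most $\lambda'<1$ leaves on average. By optional stopping, the expected number of further steps is $o(N)$. By (2), these steps delete $o(N)$ edges. The core therefore has the asserted size and degree distribution. ∎

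## Appendix C: Factors with prescribed edges

We prove Lemma 8. Put $J=H-M$ and $b(v)=s-\deg_R(v)$. We need a spanning subgraph of $J$ with degrees $b$. Call the ends of the edges of $M$ *special*.

We use one elementary fact. Suppose that a connected graph has more than $D$ vertices, some of them distinguished, and that among any three distinguished vertices two are at distance more than $D-6$. Then balls of radius $D/3$ around them cover each vertex at most twice. Hence
$$\text{at most a fraction }6/D=0.01\text{ of the vertices are distinguished.}\tag{12}$$

**A violating pair.** Suppose that the subgraph does not exist. Since $b(V)$ is even, Tutte's factor theorem [22, 24] gives disjoint sets $S,T$ with
$$\Lambda':=b(S)-b(T)+e_J(T,S^c)\le q-2.\tag{13}$$
Here $q$ counts the *odd* components $O$ of $J-S-T$, those for which $b(O)+e_J(O,T)$ is odd. Choose such a pair with $W=S\cup T$ maximal.

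Every odd component contains a cycle. Indeed, suppose that one is bipartite, and move one side into $S$ and the other into $T$. This changes $\Lambda'$ by an odd number, whose sign reverses when the sides are exchanged. It lowers $q$ by one. So one of the two choices preserves (13), contrary to maximality.

Thus $q=o(N)$, and every odd component has more than $D$ vertices. Also $\Lambda'\ge\Lambda_s(S,T)-2|M|$, with $\Lambda_s$ computed in $H$. For $\mu\le\eta/4$, robustness therefore gives $|W|<\delta N$.

**A lower bound on $\Lambda'$.** Let $T_0$ consist of the vertices of $T$ with no $J$-neighbor in $S$. Let $Z$ consist of the vertices of $S\cup T_0$ at $J$-distance at least 2 from all special vertices. We claim that
$$\Lambda'\ge|Z|/2.\tag{14}$$

Write
$$\Lambda'=\sum_{v\in S}b(v)+\sum_{v\in T}\bigl(d_J(v)-b(v)\bigr)-e_J(S,T).$$
A vertex of $S$ contributes at least 2 and a vertex of $T$ at least 1, with one unit less if it is special. Split the sum over the components of the bipartite graph $J[S,T]$. The isolated vertices in $T_0$ contribute enough for (14).

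Consider a component with $\sigma\ge1$ vertices in $S$. Delete its non-special leaves in $T$, which does not increase its contribution. Suppose that $v$ vertices and $a$ edges remain, and that $m$ of the vertices are special. The contribution is at least $v+\sigma-a-m$.

- If $v\le D$, the component is a tree and $m\le2$. It contributes at least $\sigma+1-m$. This is at least $\sigma/2$ unless $\sigma=1$ and $m=2$. In that case it is nonnegative, and the vertex in $S$ is not in $Z$.
- If $v>D$, then $m\le0.01v$ by (12), and $2(v-\sigma-m)\le a\le1.01v$ by (8). So $v\le3\sigma$, and the contribution is at least $\sigma-0.02v\ge\sigma/2$.

This proves (14).

**Small odd components.** Let $U$ be a union of odd components with $|U|\le3\delta N$. We claim that $|U|\le2|Z|$.

Call a vertex of such a component $O$ *bad* if it reaches a special vertex by a $J$-path of length at most 3 that uses no edge of $O$. Two bad vertices that reach the same special vertex are at $O$-distance more than $D-6$, by the girth of $J$. The same holds for two that reach different edges of $M$, by separation. By (12), at most $0.01|U|$ vertices are bad.

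Select three $J$-edges at every other vertex of $U$. Let $a_1=e_J(U)$, and let $a_2$ count the selected edges that go to $W$. Then
$$2a_1+a_2\ge2.97|U|,\qquad a_1\le1.01|U|.$$

Each selected edge to $W$ ends in $Z$, or in a vertex of $T\setminus T_0$ that has a neighbor in $Z$. Let $T'$ be the set of ends of the second kind, so that $|T'|\le3|U|$. Applying (8) to $U\cup Z\cup T'$ gives
$$a_1+a_2+|T'|\le1.01\,(|U|+|Z|+|T'|).$$
Together these inequalities give $2.97|U|\le2.05|U|+1.01|Z|$, which proves the claim.

Call a component *small* if it has fewer than $\delta N$ vertices. If the small odd components had total size above $2\delta N$, some of them would have total size in $(2\delta N,3\delta N]$. This contradicts the claim, since $|Z|<\delta N$. So the claim applies to all of them together, and their number is at most $2|Z|/D$.

**Large odd components.** Let $q'\le1/\delta$ count the remaining odd components. By (13) and (14),
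$$|Z|/2\le|Z|/300+q'-2.$$
Hence $q'\ge2$ and $|Z|\le3/\delta$.

Every vertex of $W$ is within distance 2 of $Z\cup V(M)$. By (2), if $\mu$ is small in terms of $\eta$, then $d(W)+|M|<\eta N$. So a large component is joined to the rest of $H$ by fewer than $\eta N$ edges. Both sides of this cut have at least $\delta N$ vertices, which contradicts robustness. ∎

## References

1. J.-H. Zhao and H.-J. Zhou, Two faces of greedy leaf removal procedure on graphs, arXiv:1809.05843.
2. R. M. Karp and M. Sipser, Maximum matchings in sparse random graphs, *Proc. 22nd FOCS* (1981).
3. M. Bauer and O. Golinelli, Core percolation in random graphs: a critical phenomena analysis, *Eur. Phys. J. B* 24 (2001).
4. Y.-Y. Liu, E. Csóka, H. Zhou and M. Pósfai, Core percolation on complex networks, *Phys. Rev. Lett.* 109 (2012).
5. A. Chatterjee, J. H. Lee and H. Zhu, Asymptotic size of the Karp–Sipser core in configuration model, arXiv:2508.19453.
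6. A. Frieze and B. Pittel, Perfect matchings in random graphs with prescribed minimal degree, in *Mathematics and Computer Science III* (2004).
7. T. Bohman and A. Frieze, Karp–Sipser on random graphs with a fixed degree sequence, *Combin. Probab. Comput.* 20 (2011).
8. C. Bordenave, M. Lelarge and J. Salez, Matchings on infinite graphs, *Probab. Theory Relat. Fields* 157 (2013).
9. J. Salez, The cavity method for counting spanning subgraphs subject to local constraints, arXiv:1103.3281.
10. R. W. Robinson and N. C. Wormald, Almost all regular graphs are Hamiltonian, *Random Struct. Algorithms* 5 (1994).
11. J. H. Kim and N. C. Wormald, Random matchings which induce Hamilton cycles, and Hamilton decompositions of random regular graphs, *J. Combin. Theory B* 81 (2001).
12. B. Bollobás, C. Cooper, T. Fenner and A. Frieze, Edge disjoint Hamilton cycles in sparse random graphs of minimum degree at least $k$, *J. Graph Theory* 34 (2000).
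13. M. Krivelevich, E. Lubetzky and B. Sudakov, Cores of random graphs are born Hamiltonian, *Proc. London Math. Soc.* 109 (2014).
14. M. Anastos, Packing Hamilton cycles in cores of random graphs, preprint (2021).
15. C. Cooper, A. Frieze and M. Krivelevich, Hamilton cycles in random graphs with a fixed degree sequence, *SIAM J. Discrete Math.* 24 (2010).
16. T. Johansson, A condition for Hamiltonicity in sparse random graphs with a fixed degree sequence, arXiv:2001.05258.
17. A. Frieze, Hamilton cycles in random graphs: a bibliography, arXiv:1901.07139.
18. A. Coja-Oghlan, P. Gao, M. Hahn-Klimroth, J. Lee, N. Müller and M. Rolvien, The full rank condition for sparse random matrices, *Combin. Probab. Comput.* 33 (2024).
19. A. Frieze, An algorithm for finding Hamilton cycles in random directed graphs, *J. Algorithms* 9 (1988).
20. S. Janson, The probability that a random multigraph is simple, *Combin. Probab. Comput.* 18 (2009).
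21. R. van der Hofstad, *Random Graphs and Complex Networks*, Vol. 2, Cambridge University Press (2024).
22. L. Lovász and M. D. Plummer, *Matching Theory*, North-Holland (1986).
23. N. C. Wormald, Models of random regular graphs, in *Surveys in Combinatorics* (1999).
24. W. T. Tutte, The factors of graphs, *Canad. J. Math.* 4 (1952).
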